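# The Limits of Pruning in Causal Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal data fusion combines several data sources to identify a causal effect, and pruning simplifies the task by removing variables beforehand. Tabell, Tikka and Karvanen showed that the non-ancestors of the response can be pruned when no input distribution conditions or intervenes on them. We study how far this result extends when conditioning is allowed. A childless conditioning variable whose parents are recorded with it can be removed if its pattern of occurrence in the inputs is a linear combination of the patterns of similar variables. For variables with the same parents, no rule that sees only these patterns can do better. We then prove lower bounds for every preprocessing operation that stays valid when more data sources are added. Even if the ancestral graph is the single edge $X\to Y$, such an operation must sometimes keep $r/6-O(\log r)$ of $r$ non-ancestors, and for infinitely many $r$ there are problems in which none can be pruned. The bounds hold even when the operation may rewrite the inputs freely. A single conditioning variable already rules out any constant bound. We also give a tree in which identifiability is decided by an inequality between numbers of non-ancestors.

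## 1 Introduction

Evidence on a causal question is often spread over studies that record different variables in different subpopulations. Causal data fusion asks whether these studies together determine a causal effect (Bareinboim and Pearl, 2016). For unrestricted inputs, the main tool is a search over the rules of do-calculus (Tikka et al., 2021). The search is expensive, and the rules are now known to be incomplete for the task (Kivva et al., 2026). Operations that shrink a problem without changing its answer are therefore valuable.

Two such operations are pruning (Tikka and Karvanen, 2018) and clustering (Tikka et al., 2023). Tabell et al. (2026a) extended both to multiple data sources. Later work has enlarged the class of usable clusters (Nykänen et al., 2026; Tabell et al., 2026b) and carried non-identifiability from small graphs to larger ones (Karvanen, 2026).

The first pruning result of Tabell et al. (2026a, Theorem 7), which we call the *non-ancestor theorem*, removes all non-ancestors of the response. Their other pruning results assume that this step has been taken. The theorem requires that no input conditions or intervenes on a non-ancestor, which excludes, for instance, studies restricted by symptoms of the response. The authors illustrate the requirement with one non-ancestor. They also suggest that an analyst could prune more by first deriving new inputs. This leaves open whether conditioned non-ancestors can always be removed, or at least reduced to a few, after enough rewriting.

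The following example shows the obstacle. Let $X\to Y$, and let $Z_1$ and $Z_2$ be children of $Y$. From three inputs we can compute

$$
\frac{p(y\mid x,z_1,z_2)}{p(y\mid z_1)\,p(y\mid z_2)}\;\propto\;\frac{p(y\mid x)}{p(y)^2},
$$

where the proportionality is in $y$. A similar design with $2m$ children yields $p(y\mid x)^m/p(y)^{m+1}$. No such design identifies $p(y\mid \mathrm{do}(x))$ alone, but any two with different values of $m$ do. A reduced problem that will later be combined with other data must therefore retain the number $m$.

In this paper, we turn this observation into a new pruning rule and into lower bounds. The rule reduces a family of conditioned non-ancestors to a basis of a vector space, and we show that this space is exactly what must be preserved. The lower bounds apply to arbitrary replacements of the graph and the inputs, and they need no complexity assumptions. To our knowledge, they are the first lower bounds for pruning that grow with the size of the problem.

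Several ingredients have precedents. Cancelling unknown selection probabilities is the basis of odds ratio recovery (Didelez et al., 2010; Bareinboim and Pearl, 2012). The closest algebraic precedent is due to Bravo-Hermsdorff et al. (2023), who identify unseen regimes in factor models by products of powers of densities, with exponents that solve a linear system. Comparing problems by their behavior under gluing is standard in kernelization (Bodlaender et al., 2016), and Krauthgamer and Rika (2013) prove lower bounds of a similar kind for graph cuts.

Section 2 fixes the notation. Section 3 gives the pruning rule and its optimality, and Section 4 gives the lower bounds. Section 5 contains two demonstrations, and Section 6 concludes. The proofs are in the appendices.

## 2 Notations and Definitions

We work in the setting of Tabell et al. (2026a). A causal graph $\mathcal G$ is a directed acyclic graph over variables $\mathbf V$ and mutually independent error terms $\mathbf U$. Every variable has a dedicated error term, and other error terms may be shared. A *model* for $\mathcal G$ is a structural causal model in which each variable is a function of its parents, each variable has a finite domain, and $p(\mathbf v)>0$. The domains are not fixed in advance. We write $\mathrm{pa}(Z)$ for the parents of $Z$ in $\mathbf V$, and $\mathrm{pa}_Z$ for their values.

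The *input distributions* are

$$
\mathcal I=\{p(\mathbf a_i\mid \mathrm{do}(\mathbf b_i),\mathbf c_i)\}_{i=1}^n,
$$

where $\mathbf A_i,\mathbf B_i,\mathbf C_i$ are disjoint subsets of $\mathbf V$. Each input is known for all values of its arguments. It is *observational* if $\mathbf B_i=\emptyset$. We call $(\mathcal G,\mathcal I)$ a *problem*. A *pair* consists of two models with the same domains, whose distributions are denoted by $p_1$ and $p_2$.

**Definition 1 (Identifiability and invariance).** A *witness* is a pair that agrees on $\mathcal I$ but not on $p(\mathbf y\mid\mathrm{do}(\mathbf x))$. The effect is *identifiable* if there is no witness. An operation on problems is *identification invariant* if it preserves both identifiability and non-identifiability.

Our pruning rule concerns the following non-ancestors.

**Definition 2 (Covered sinks).** A *sink* is a childless variable outside $\mathbf X\cup\mathbf Y$ that shares no error term. A set $\mathbf Z$ of sinks is *covered* if, for all $Z\in\mathbf Z$ and all $i$,

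(a) $Z\notin\mathbf A_i\cup\mathbf B_i$, and

(b) $Z\in\mathbf C_i$ implies $\mathrm{pa}(Z)\subseteq\mathbf A_i\cup\mathbf B_i\cup\mathbf C_i$.

The *incidence vector* $\mathbf m_Z\in\{0,1\}^n$ has entry $1$ at $i$ exactly when $Z\in\mathbf C_i$.

In words, a covered sink serves only to define subpopulations, and every study that uses it also records its parents.

## 3 Pruning Conditioned Non-ancestors

The proofs of this section are in Appendix A. To *delete* a variable, we remove it from the graph and from every set $\mathbf A_i$, $\mathbf B_i$ and $\mathbf C_i$. An input is discarded only if its set $\mathbf A_i$ becomes empty.

We first record that interventions on non-ancestors are harmless. The argument is essentially that of the non-ancestor theorem.

**Proposition 3 (Pruning unconditioned variables).** *Suppose that $\mathbf D\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ contains all children of its members and is disjoint from every $\mathbf C_i$. Then deleting $\mathbf D$ is identification invariant.*

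Only conditioning remains to be understood. Let $\mathbf Z$ be a covered set of sinks, and let $\mathbf C_i'=\mathbf C_i\setminus\mathbf Z$. For a pair of models on the graph without $\mathbf Z$, define

$$
h_i=\log\frac{p_2(\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i')}{p_1(\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i')}.
$$

The next lemma describes exactly what the inputs say about the remaining variables.

**Lemma 4 (Elimination of covered sinks).** *A pair on the graph without $\mathbf Z$ extends to a pair on $\mathcal G$ that agrees on $\mathcal I$ if and only if there are real functions $\varphi_Z(\mathrm{pa}_Z)$, $Z\in\mathbf Z$, such that, for every $i$,*

$$
h_i+\sum_{Z\in\mathbf Z\cap\mathbf C_i}\varphi_Z\quad\text{does not depend on }\mathbf a_i. \tag{1}
$$

*The sinks in the extension can be taken to be binary.*

Condition (1) is linear in the unknown functions, which leads to the pruning rule. To describe identifying functionals, choose one reference value for each sink in $\mathbf Z$. The restrictions of the inputs to these values are called their *slices*.

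**Theorem 5 (Pruning linearly dependent sinks).** *Let $\mathbf Z$ be a covered set of sinks and let $Z_0\in\mathbf Z$. Suppose that*

$$
\mathbf m_{Z_0}\in\operatorname{span}\{\mathbf m_Z: Z\in\mathbf Z\setminus\{Z_0\},\ \mathrm{pa}(Z)\supseteq\mathrm{pa}(Z_0)\}.
$$

*Then deleting $Z_0$ is identification invariant. If the effect is identifiable, it is a functional of the slices of the pruned inputs. The same functional, applied to the slices of the original inputs, gives the effect in $\mathcal G$.*

The simplest dependencies correspond to known operations. A zero vector belongs to a sink on which no input is conditioned. Equal vectors with equal parent sets belong to sinks that can be clustered into one vertex. These two operations can leave $2^n-1$ sinks with the same parents, whereas repeated use of Theorem 5 leaves at most $n$. The condition can be checked by Gaussian elimination. Appendix D shows that the theorem fails without condition (b) of Definition 2.

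To state the converse, we separate the sinks from their surroundings. An *$n$-frame* consists of a graph, a causal effect, a set $\mathbf P\subseteq\mathbf V$, and a list of inputs whose first $n$ entries each involve all of $\mathbf P$. Entries of the list may repeat. We *attach* a zero-one matrix $M$ with $n$ rows by adding a sink with parent set $\mathbf P$ for each column. That sink is placed in $\mathbf C_i$ when its column has a $1$ in row $i$.

**Theorem 6 (Optimality).** *Two zero-one matrices with $n$ rows give the same answer on identifiability in every $n$-frame if and only if they have the same column space over $\mathbb R$. In particular, the least number of columns in a matrix that can replace $M$ in every frame is $\operatorname{rank}M$.*

## 4 Lower Bounds for Pruning

Theorem 6 leaves room for operations that examine the whole problem, derive new inputs or build a different graph. We now bound all of these. The proofs of this section are in Appendix B.

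### 4.1 Interchangeable Problems

Identification invariance alone allows no lower bound on size, because an operation could map every problem to one of two fixed problems according to its answer. The pruning rules above have a stronger property: their output can be used in place of the original when further studies arrive. We formalize this for the effect $p(y\mid\mathrm{do}(x))$.

All graphs in this section contain the edge $X\to Y$. The *size* of a problem is $|\mathbf V|-2$. A problem is *downstream* if no error term is shared and $X$ is the only ancestor of $Y$ in $\mathbf V$. Its size is then the number of non-ancestors.

**Definition 7 (Interchangeability).** Let $\mathcal P$ be a problem and $\mathcal Q$ a downstream problem. Their *fusion* $\mathcal P\oplus\mathcal Q$ is obtained by renaming variables so that only $X$ and $Y$ are common, and then taking the union of the graphs and of the inputs. Problems $\mathcal P$ and $\mathcal P'$ are *interchangeable* if, for every downstream $\mathcal Q$, the effect is identifiable from $\mathcal P\oplus\mathcal Q$ exactly when it is identifiable from $\mathcal P'\oplus\mathcal Q$.

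Interchangeability is an equivalence relation. The hypotheses of Proposition 3 and Theorem 5 survive fusion, so both operations return an interchangeable problem. The same is therefore true of the non-ancestor theorem. Adding an input that is identifiable from the others also preserves interchangeability, since a model for a fusion restricts to a model for $\mathcal P$.

For two positive distributions of $(X,Y)$, write

$$
H(x,y)=\log\frac{p_2(x,y)}{p_1(x,y)},\qquad f(x)=\log\frac{p_2(x)}{p_1(x)},\qquad g(y)=\log\frac{p_2(y)}{p_1(y)}.
$$

We write $u\equiv v$ when $u-v$ does not depend on $y$.

**Definition 8 (Exponent).** A downstream problem has *exponent* $\alpha$ if two positive distributions of $(X,Y)$ extend to a pair that agrees on its inputs exactly when $H\equiv\alpha g$.

Thus two distributions are indistinguishable precisely when they have the same ratio $p(y\mid x)/p(y)^\alpha$ up to a factor depending on $x$.

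**Lemma 9 (Fusion of two exponents).** *Let $\mathcal P$ and $\mathcal Q$ have exponents $\alpha,\beta\notin\{0,1\}$. The effect is identifiable from $\mathcal P\oplus\mathcal Q$ if and only if $\alpha\ne\beta$. Consequently, $\mathcal P$ and $\mathcal Q$ are not interchangeable when $\alpha\neq\beta$.*

### 4.2 The Number of Variables That Must Be Kept

For $m\ge1$, let $\mathcal P_m$ consist of $X\to Y$, sinks $Z_1,\dots,Z_{2m}$ with the single parent $Y$, and the inputs

$$
\begin{aligned}
&p(y\mid x,z_{2j-1},z_{2j}), && 1\le j\le m,\\
&p(y\mid z_{2j},z_{2j+1}), && 1\le j<m,\\
&p(y\mid z_1),\quad p(y\mid z_{2m}).
\end{aligned}
$$

The graph is a tree, the inputs are observational, and each input involves at most two non-ancestors.

We also define a variant $\mathcal P_m^*$. Add a sink $S$ with parents $Z_1,\dots,Z_{2m}$. In each input, measure the variables $Z_j$ that were conditioned on and intervene on the other variables $Z_j$. Replace conditioning on $X$ by intervention on $X$, and condition on $S$. Then $S$ is the only conditioning variable in the whole problem.

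**Theorem 10 (No bounded replacement).** *Both $\mathcal P_m$ and $\mathcal P_m^*$ have exponent $(m+1)/m$. For every $s$, only finitely many of these problems are interchangeable with a problem of size at most $s$.*

Together with Proposition 3, this locates the boundary exactly. With no conditioned non-ancestor, every downstream problem reduces to size zero. With one, there is no bound on the size needed. The next theorem compares that size with the size of the original problem.

**Theorem 11 (Lower bounds for preprocessing).**

*(a) For infinitely many $r$, some downstream problem of size $r$ is not interchangeable with any smaller downstream problem.*

*(b) For every $r$, there is a downstream problem of size at most $r$, with observational inputs only, such that every problem interchangeable with it has size at least $r/6-O(\log r)$.*

In part (a), not even one non-ancestor can be pruned, whatever inputs are derived first. In part (b), the replacement may also have new ancestors and arbitrary shared error terms, and it may have any number of observational or experimental inputs.

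Both parts are existence statements, and the problems used for part (b) can have exponentially many inputs. Sparse problems also resist compression. The proof constructs a tree with exponent $N$ for each $2\le N\le 2^\ell$, using $O(\ell)$ variables and $O(\ell)$ inputs of bounded length. By Lemma 9, replacements of these trees are all distinct, so in any binary encoding one of them takes at least $\ell-1$ bits.

## 5 Demonstrations

### 5.1 A Redundant Symptom

Let $X\to Y$, and let $Z_1,\dots,Z_4$ be symptoms, each a sink with parent $Y$. Suppose that the inputs are

$$
p(y),\quad p(y\mid x,z_1,z_3),\quad p(y\mid z_1,z_4),\quad p(y\mid z_2,z_3),\quad p(y\mid z_2,z_4).
$$

The non-ancestor theorem does not apply, and no two symptoms occur in the same set of inputs. However, $\mathbf m_{Z_4}=\mathbf m_{Z_1}+\mathbf m_{Z_2}-\mathbf m_{Z_3}$, so Theorem 5 deletes $Z_4$. In the pruned problem, Bayes' rule gives

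$$
p(y\mid\mathrm{do}(x))\propto p(y)\,\frac{p(y\mid x,z_1,z_3)\,p(y\mid z_2)}{p(y\mid z_1)\,p(y\mid z_2,z_3)}.
$$

To use this formula in the original problem, we fix any value $z_4$ and substitute $p(y\mid z_2,z_4)$ and $p(y\mid z_1,z_4)$ for $p(y\mid z_2)$ and $p(y\mid z_1)$.

### 5.2 A Threshold in the Number of Non-ancestors

The number of non-ancestors can also decide identifiability within a single problem. Let $q\ge2$ and $1\le k,l<q$. Add to $X\to Y$ the sinks $S_0,\dots,S_q$ with parent $X$ and the sinks $T_0,\dots,T_q$ with parent $Y$. Write $\mathbf s_{-i}$ for the values of all $S_j$ with $j\ne i$, and define $\mathbf t_{-i}$ likewise. The inputs are

$$
p(x\mid\mathbf s_{-i}),\quad p(y\mid\mathbf t_{-i})\quad(0\le i\le q),\qquad p(x,y\mid s_1,\dots,s_k,t_1,\dots,t_l).
$$

**Theorem 12 (Threshold for identifiability).** *In this problem, $p(y\mid\mathrm{do}(x))$ is identifiable if and only if $k+l\le q$. When $k+l>q$, there is a witness in which all variables are binary.*

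The proof is in Appendix C. For fixed $q$, all these problems have the same graph, and they differ only in how many sinks occur in the last input.

## 6 Conclusion

We have shown how the non-ancestor theorem can be extended and where extensions must stop. Interventions on non-ancestors cause no difficulty. Covered sinks can be pruned until the incidence vectors of sinks with the same parents are linearly independent, and the span of these vectors must be preserved. In general, no operation that remains valid under further fusion can reduce the non-ancestors by more than a constant factor in the worst case, even when the ancestral graph has two vertices.

Our results concern identification only. The functional in Theorem 5 uses one stratum of the deleted sink, so that variable must still be recorded or held fixed by design. Two questions remain open: whether Theorem 11(a) holds for every $r$, and which rule replaces Theorem 5 when some study does not record the parents of a sink that it conditions on.

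## Appendix A. Proofs for Section 3

**Proof of Proposition 3.** No variable outside $\mathbf D$ has a parent in $\mathbf D$. Neither the mechanisms of $\mathbf D$ nor interventions on $\mathbf D$ therefore affect the other variables. Each pruned input is a margin of an original input, so a witness for the original problem restricts to one for the pruned problem.

Conversely, extend a witness for the pruned problem by making the members of $\mathbf D$ independent fair coins in both models. Each original input is then either uniform or a pruned input multiplied by a uniform distribution. The extension is a witness. ∎

**Proof of Lemma 4.** Let $k_{j,Z}(z\mid\mathrm{pa}_Z)>0$ be the conditional distribution of $Z$ in model $j$. Each sink in $\mathbf Z\cap\mathbf C_i$ has its own independent error term, and its parents occur in input $i$. Hence, as functions of $\mathbf a_i$,

$$
p_j(\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i)\;\propto\; p_j(\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i')\prod_{Z\in\mathbf Z\cap\mathbf C_i}k_{j,Z}(z\mid\mathrm{pa}_Z). \tag{2}
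$$

Two positive distributions are equal exactly when their ratio is constant. The pair thus agrees on input $i$ exactly when

$$
h_i+\sum_{Z\in\mathbf Z\cap\mathbf C_i}\log\frac{k_{2,Z}(z\mid\mathrm{pa}_Z)}{k_{1,Z}(z\mid\mathrm{pa}_Z)} \tag{3}
$$

does not depend on $\mathbf a_i$. Fixing a reference value of each sink gives (1). This step uses only agreement on the slices.

Conversely, suppose that (1) holds. For each $Z$, choose constants with $0<c_{Z,0}<e^{-\varphi_Z}<c_{Z,1}$ at every parent value. Make $Z$ binary and set

$$
k_{1,Z}(1\mid\mathrm{pa}_Z)=\frac{e^{-\varphi_Z}-c_{Z,0}}{c_{Z,1}-c_{Z,0}},\qquad
k_{2,Z}(z\mid\mathrm{pa}_Z)=c_{Z,z}\,e^{\varphi_Z}\,k_{1,Z}(z\mid\mathrm{pa}_Z). \tag{4}
$$

The first expression lies in $(0,1)$, and $\sum_z c_{Z,z}k_{1,Z}(z\mid\mathrm{pa}_Z)=e^{-\varphi_Z}$. Both kernels are therefore positive and sum to one. Their log-ratio is $\varphi_Z+\log c_{Z,z}$, so (3) does not depend on $\mathbf a_i$. ∎

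**Proof of Theorem 5.** Write $\mathbf m_{Z_0}=\sum_{Z\ne Z_0}\lambda_Z\mathbf m_Z$, where $\lambda_Z=0$ unless $\mathrm{pa}(Z)\supseteq\mathrm{pa}(Z_0)$. If functions $\varphi_Z$ satisfy (1) in the original problem, put

$$
\varphi'_Z=\varphi_Z+\lambda_Z\varphi_{Z_0},\qquad Z\ne Z_0.
$$

Each $\varphi'_Z$ is a function of $\mathrm{pa}_Z$, and every sum in (1) is unchanged. Conversely, a solution for the pruned problem extends by $\varphi_{Z_0}=0$. By Lemma 4, the same pairs on $\mathbf V\setminus\mathbf Z$ extend to agreeing pairs in both problems. The effect depends only on this part of a model, which proves invariance.

Suppose now that the effect is identifiable. If two models of the pruned graph have equal slices, then (1) holds for their restrictions to $\mathbf V\setminus\mathbf Z$. By Lemma 4, these restrictions extend to an agreeing pair, so their effects are equal. The effect is thus a functional of the slices.

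Given a model of the original graph, with reference values $z^*$, keep its part on $\mathbf V\setminus\mathbf Z$. Replace each $Z\in\mathbf Z\setminus\{Z_0\}$ by a binary sink with

$$
k'_Z(1\mid\mathrm{pa}_Z)=\varepsilon\,k_Z(z^*\mid\mathrm{pa}_Z)\,k_{Z_0}(z_0^*\mid\mathrm{pa}_{Z_0})^{\lambda_Z}.
$$

For small $\varepsilon>0$, this is a model of the pruned graph with the same effect. By (2), its slices at the value $1$ equal the original slices. Applying the functional to them gives the original effect. ∎

**Proof of Theorem 6.** The attached sinks are covered. For each value of $\mathbf P$, the vector $\big(\sum_Z M_{iZ}\varphi_Z\big)_{i\le n}$ can be any element of the column space of $M$. Solvability of (1) thus depends only on that space, and Lemma 4 proves sufficiency.

If the column spaces differ, we may assume that a column $\mathbf m$ of $M'$ lies outside the column space of $M$. Take the frame with graph $X\to Y\to S$, effect $p(y\mid\mathrm{do}(x))$ and $\mathbf P=\{Y\}$. For $i\le n$, let input $i$ be $p(y)$ if $m_i=1$ and $p(y\mid s)$ if $m_i=0$. Append the inputs $p(y\mid s)$ and $p(x\mid y)$.

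Apply Lemma 4 to $S$ and the attached sinks, and put $g(y)=\log(p_2(y)/p_1(y))$. Condition (1) says that $p_1(x\mid y)=p_2(x\mid y)$, that $g+\varphi_S$ is constant, and that

$$
m_i\,g+\sum_Z M_{iZ}\varphi_Z\quad\text{is constant for every }i\le n.
$$

If $g(y)\ne g(y')$, subtracting the values at $y$ and $y'$ expresses $\mathbf m$ as a combination of the columns of $M$, which is impossible. Hence $g$ is constant and $p_1(x,y)=p_2(x,y)$. The effect is identifiable when $M$ is attached.

When $M'$ is attached, take two positive distributions with the same $p(x\mid y)$ and different $p(y)$. Assign the function $-g$ to $S$ and to the sink of column $\mathbf m$, and assign zero to the other sinks. Then (1) holds. Since $p_2(y\mid x)\propto p_1(y\mid x)e^{g(y)}$ and $g$ is not constant, we obtain a witness.

Finally, a matrix with the same column space as $M$ has at least $\operatorname{rank}M$ columns, and a column basis of $M$ attains this number. ∎

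## Appendix B. Proofs for Section 4

In a downstream problem, $p(y\mid\mathrm{do}(x))=p(y\mid x)$. The log-ratio of these conditional distributions is $H-f\equiv H$, so the two effects agree exactly when $H\equiv0$.

We also need to count problems. Let $d=s+2$. On $d$ labeled variables, there are at most $2^{d^2}$ sets of directed edges and at most $2^{4^d}$ sets of inputs. Error terms with the same children can be merged into one vector without changing the class of distributions, so at most $2^{2^d}$ arrangements of error terms need to be considered. Since $d^2+2^d\le4^d$, the problems of size at most $s$ fall into at most

$$
(s+1)\,2^{2\cdot4^{d}}\le 2^{48\cdot4^s} \tag{5}
$$

interchangeability classes.

**Proof of Lemma 9.** Given the distribution of $(X,Y)$, the mechanisms of the non-ancestors of $\mathcal P$ and of $\mathcal Q$ can be chosen separately. Each choice affects only the inputs of its own problem. Two distributions therefore extend to an agreeing pair for the fusion exactly when $H\equiv\alpha g$ and $H\equiv\beta g$. If $\alpha\ne\beta$, then $g\equiv0$ and $H\equiv0$, so the effect is identifiable.

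Let $\alpha=\beta$. Choose a positive distribution $p_1$ of dependent binary variables $X$ and $Y$, and a non-constant function $u(x)$. Then

$$
w(y)=\log\sum_x p_1(x\mid y)e^{u(x)}
$$

is not constant. Put $v=\alpha w/(1-\alpha)$ and $p_2(x,y)\propto p_1(x,y)e^{u(x)+v(y)}$. We have $g\equiv v+w=v/\alpha$, and hence $H\equiv v\equiv\alpha g$. Since $v$ is not constant, the effects differ.

If $\alpha\neq\beta$, the effect is thus identifiable from $\mathcal P\oplus\mathcal Q$ but not from $\mathcal Q\oplus\mathcal Q$. This proves the last claim. ∎

**Proof of Theorem 10.** For $\mathcal P_m$, write $\varphi_j(y)$ for $\varphi_{Z_j}(y)$. Condition (1) reads

$$
H+\varphi_{2j-1}+\varphi_{2j}\equiv0,\qquad g+\varphi_{2j}+\varphi_{2j+1}\equiv0,\qquad g+\varphi_1\equiv0,\qquad g+\varphi_{2m}\equiv0, \tag{6}
$$

with $j$ ranging as in the inputs. The relations containing $H$ sum to $mH+\sum_j\varphi_j\equiv0$. The others sum to $(m+1)g+\sum_j\varphi_j\equiv0$. Hence $H\equiv\frac{m+1}{m}g$. Conversely, under this relation, (6) is solved by

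$$
\varphi_{2j}=-\frac jm\,g\quad(1\le j\le m),\qquad \varphi_{2j+1}=\Big(\frac jm-1\Big)g\quad(0\le j<m).
$$

Lemma 4 now gives the exponent of $\mathcal P_m$.

For $\mathcal P_m^*$, apply Lemma 4 to the covered set $\{S\}$. Let $\psi_j(z_j,y)$ be the log-ratio of the conditional distributions of $Z_j$. For an input that measures $\{Z_j:j\in J\}$, condition (1) requires that

$$
h+\sum_{j\in J}\psi_j(z_j,y)+\varphi_S(z_1,\dots,z_{2m}) \tag{7}
$$

does not depend on $y$ or on $z_j$, $j\in J$. Here $h=H-f$ if $X$ is intervened on, and $h=g$ otherwise. Fixing all $z_j$ at reference values yields (6).

Conversely, given a solution of (6), use the kernels (4), so that $\psi_j=\varphi_j+\log c_{Z_j,z_j}$. Set

$$
\varphi_S=-\sum_{j=1}^{2m}\log c_{Z_j,z_j}.
$$

Then (7) depends only on the intervened variables. Thus $\mathcal P_m^*$ has the same exponent as $\mathcal P_m$.

By Lemma 9, problems with different values of $m$ lie in different classes. By (5), only finitely many classes contain a problem of size at most $s$. ∎

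**Proof of Theorem 11.** For part (a), choose a downstream problem of least size in the class of each $\mathcal P_m$. By Theorem 10, the sizes of these problems are unbounded, and each of them has the required property.

For part (b), we realize every integer exponent with few sinks, pack these sinks into exponentially fewer variables, and count.

*Realizing integer exponents.* Let $N\ge2$. The binary expansion of $N$ gives a sequence $t_0=1,t_1,\dots,t_L=N$ with $L\le2\log_2N$, in which each step doubles or adds one. Write $t_{j+1}=t_j+t_{\sigma(j)}$ with $\sigma(j)\in\{0,j\}$.

The problem $\mathcal S_N$ has three groups of sinks, all with the single parent $Y$. These are $Z^1_j$ and $Z^2_j$ for $0\le j\le L$, and $Z^3_j$ for $0\le j<L$. The inputs are $p(y\mid z^1_0)$, $p(y\mid z^2_0)$, $p(y\mid x,z^1_L)$ and, for $0\le j<L$,

$$
p(y\mid z^1_j,z^2_{\sigma(j)},z^3_j),\qquad p(y\mid z^1_{j+1},z^3_j),\qquad p(y\mid z^2_{j+1},z^3_j).
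$$

By induction on $j$, condition (1) for the inputs without $X$ is equivalent to

$$
\varphi_{Z^1_j}\equiv\varphi_{Z^2_j}\equiv-t_j\,g,\qquad\varphi_{Z^3_j}\equiv(t_{j+1}-1)\,g.
$$

The remaining input then requires exactly that $H\equiv Ng$. Hence $\mathcal S_N$ has exponent $N$. Every input uses at most one sink from each group.

*Packing the sinks.* We may assume that $r$ is large. Let $k=\lfloor r/3\rfloor$ and $K=\binom{k}{\lfloor k/2\rfloor}$. If $2\le N\le2^{(K-1)/2}$, each group has at most $L+1\le K$ sinks.

Replace each group by a *block* of $k$ children of $Y$ that form a complete directed acyclic graph. There are no edges between blocks. Assign to the sinks $Z$ of the group distinct subsets $\mathbf R_Z$ of the block, each of size $\lfloor k/2\rfloor$. In every input, replace $Z$ by $\mathbf R_Z$. The resulting problem $\mathcal B_N$ is downstream, has size $3k\le r$, and has observational inputs only. We claim that it also has exponent $N$.

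First, take an agreeing pair for $\mathcal B_N$. Define a pair for $\mathcal S_N$ with the same distributions of $(X,Y)$, giving $Z$ the domain of $\mathbf R_Z$ and the kernel $p_j(\mathbf r_Z\mid y)$. The three blocks and $X$ are mutually independent given $Y$, and an input uses at most one subset from each block. Corresponding inputs of the two problems therefore coincide, and so $H\equiv Ng$.

Conversely, suppose that $H\equiv Ng$, and take an agreeing pair for $\mathcal S_N$ with binary kernels $k_{j,Z}$. We use additive secret sharing, as in Benaloh and Leichter (1990). Given $y$, generate each block in model $j$ as follows.

1. For each sink $Z$ of the group, independently draw a bit $b_Z$ from $k_{j,Z}(\cdot\mid y)$.
2. Independently for each $Z$, give every member of $\mathbf R_Z$ one bit, called a share. The shares are uniform subject to having sum $b_Z$ modulo $2$.
3. Let each variable be the vector of its shares together with an independent fair coin.

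Every value of the block has positive probability. Since the block is complete, the chain rule realizes this distribution in the graph.

The set $\mathbf R_Z$ holds all shares of $b_Z$. It misses at least one share of every other bit, because the subsets are distinct and have equal size. The shares of other bits that it does hold are therefore jointly uniform and independent of $Y$ and of the shares of $b_Z$. Consequently,

$$
p_j(\mathbf r_Z\mid y)=C_Z\,k_{j,Z}(b\mid y),
$$

where $C_Z$ is a constant and $b$ is the sum of the shares of $b_Z$ in $\mathbf r_Z$. By the conditional independence of the blocks, conditioning on $\mathbf r_Z$ in an input of $\mathcal B_N$ has the same result as conditioning on $Z=b$ in $\mathcal S_N$. The pair agrees on all inputs, which proves the claim.

*Counting.* By Lemma 9, the problems $\mathcal B_N$ lie in distinct classes. If each is interchangeable with a problem of size at most $s$, then (5) gives

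$$
\lfloor2^{(K-1)/2}\rfloor-1\le2^{48\cdot4^s}.
$$

Since $K\ge2^k/(k+1)$, it follows that $s\ge k/2-O(\log k)=r/6-O(\log r)$. ∎

## Appendix C. Proof for Section 5

**Proof of Theorem 12.** All sinks are covered. For the inputs $p(x\mid\mathbf s_{-i})$, condition (1) says that $f+\sum_{j\ne i}\varphi_{S_j}$ is constant for each $i$. Subtracting these conditions shows that the functions $\varphi_{S_j}$ differ by constants. The conditions thus hold exactly when every $\varphi_{S_j}$ equals $-f/q$ up to a constant. Likewise, every $\varphi_{T_j}$ must equal $-g/q$ up to a constant.

Put $\alpha=k/q$ and $\beta=l/q$. By Lemma 4, two distributions of $(X,Y)$ extend to an agreeing pair exactly when

$$
H=\alpha f+\beta g+c\quad\text{for some constant }c. \tag{8}
$$

The rest of the argument is in the spirit of the hypercontractivity analysis of Ahlswede and Gács (1976), but uses none of their results.

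*The case $\alpha+\beta\le1$.* Let $J$, $J_X$ and $J_Y$ be the sums over $(x,y)$ of $(p_2-p_1)H$, $(p_2-p_1)f$ and $(p_2-p_1)g$. These are symmetrized Kullback–Leibler divergences, so $J\ge0$. With $D$ denoting the Kullback–Leibler divergence, the chain rule gives

$$
J-J_X=\sum_x\Big[p_2(x)D\big(p_2(\cdot\mid x)\,\|\,p_1(\cdot\mid x)\big)+p_1(x)D\big(p_1(\cdot\mid x)\,\|\,p_2(\cdot\mid x)\big)\Big]\ge0.
$$

Similarly, $J-J_Y\ge0$. Equation (8) implies $J=\alpha J_X+\beta J_Y$, that is,

$$
\alpha(J-J_X)+\beta(J-J_Y)+(1-\alpha-\beta)J=0.
$$

All three terms are non-negative and $\alpha>0$. Hence $J=J_X$, and so $p_1(y\mid x)=p_2(y\mid x)$.

*The case $\alpha+\beta>1$.* For $x,y\in\{-1,1\}$ and $\theta>0$, let

$$
p_j(x,y)\propto\exp\big(\theta xy+(-1)^j(\xi x+\eta y)\big),\qquad
\kappa(t)=\frac12\log\frac{\cosh(\theta+t)}{\cosh(\theta-t)}.
$$

The two normalizing constants are equal, by the symmetry $(x,y)\mapsto(-x,-y)$. Summation gives

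$$
H=2(\xi x+\eta y),\qquad f=2x\big(\xi+\kappa(\eta)\big),\qquad g=2y\big(\eta+\kappa(\xi)\big).
$$

Put $\gamma=\alpha/(1-\alpha)$ and $\delta=\beta/(1-\beta)$. Then (8) holds if $\xi=\gamma\kappa(\eta)$ and $\eta=\delta\kappa(\xi)$.

Since $\alpha+\beta>1$, we have $\gamma\delta>1$. Choose $\theta$ with $\gamma\delta\tanh^2\theta>1$. The function $\kappa$ is smooth and bounded, with $\kappa(0)=0$ and $\kappa'(0)=\tanh\theta$. The map $\eta\mapsto\delta\kappa(\gamma\kappa(\eta))$ is therefore bounded, vanishes at zero and has slope greater than one there. By the intermediate value theorem, it has a fixed point $\eta>0$.

With $\xi=\gamma\kappa(\eta)$, equation (8) holds. The distributions $p_j(y\mid x)\propto\exp\big((\theta x+(-1)^j\eta)y\big)$ differ, and Lemma 4 extends them to a binary witness. ∎

## Appendix D. Two Counterexamples

### D.1 Coverage Is Needed in Theorem 5

Let $X$, $W_1$ and $W_2$ be independent parents of $Y$. Let $Z_0$ and $Z_1$ be sinks with parent $W_1$, and let $Z_2$ be a sink with parents $W_1$ and $W_2$. The inputs are

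$$
p(w_1\mid z_0,z_1),\quad p(w_1,w_2\mid z_1,z_2),\quad p(y\mid x,z_1,z_2),\quad p(y\mid x,w_1),\quad p(y\mid x,w_2).
$$

Here $\mathbf m_{Z_0}=\mathbf m_{Z_1}-\mathbf m_{Z_2}$, and only the third input violates Definition 2(b). We show that deleting $Z_0$ changes the answer.

Let $\mu_j$ and $\nu_j$ be the distributions of $W_1$ and $W_2$ in model $j$. For fixed $(x,y)$, define the linear functional

$$
F_j(\pi)=\sum_{w_1,w_2}p_j(y\mid x,w_1,w_2)\,\pi(w_1,w_2).
$$

The effect in model $j$ is $F_j(\mu_j\nu_j)$. Agreement on the last two inputs means that

$$
F_1(\mu\nu_1)=F_2(\mu\nu_2)\quad\text{and}\quad F_1(\mu_1\nu)=F_2(\mu_2\nu)\qquad\text{for all }\mu,\nu. \tag{9}
$$

*After deletion, the effect is identifiable.* By the second and third inputs, $F_1$ and $F_2$ agree on every $p_1(w_1,w_2\mid z_1,z_2)$. Averaging with weights $p_1(z_2\mid z_1)$, they agree on $p_1(w_1\mid z_1)\nu_1(w_2)$. The first input now gives $p_1(w_1\mid z_1)=p_2(w_1\mid z_1)$. Averaging with weights $p_2(z_1)$, the functionals agree on $\mu_2\nu_1$. By (9),

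$$
F_1(\mu_1\nu_1)=F_2(\mu_2\nu_1)=F_1(\mu_2\nu_1)=F_2(\mu_2\nu_2).
$$

Exchanging one mechanism at a time in this way follows Kivva et al. (2026, Theorem 2).

*Before deletion, it is not identifiable.* Make all variables binary, with positive $\mu_1\ne\mu_2$ and $\nu_1\ne\nu_2$. The four products $\mu_a\nu_b$ form a basis. For small $\varepsilon>0$, we can therefore choose positive mechanisms for $Y$ such that, at $y=1$, the values of $F_j-\frac12$ are as follows.

| | $\mu_1\nu_1$ | $\mu_1\nu_2$ | $\mu_2\nu_1$ | $\mu_2\nu_2$ |
|---|---|---|---|---|
| $j=1$ | $\varepsilon$ | $0$ | $0$ | $0$ |
| $j=2$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $0$ |

Then (9) holds and the effects differ by $\varepsilon$. Let $X$ and $Z_1$ be independent fair coins. Define $Z_0$ and $Z_2$ by (4), with

$$
\varphi_{Z_0}=\log\frac{\mu_1}{\mu_2},\qquad \varphi_{Z_2}=\log\frac{\mu_1\nu_1}{\mu_2\nu_2}.
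$$

The first two inputs agree by (3). The kernel $k_{1,Z_2}$ is affine in $\mu_2\nu_2/(\mu_1\nu_1)$, so the common distribution $p(w_1,w_2\mid z_1,z_2)$ is a linear combination of $\mu_1\nu_1$ and $\mu_2\nu_2$. The functionals $F_1$ and $F_2$ agree on both of these products. Hence the third input also agrees.

### D.2 Clustering Variables with Different Incidence Vectors

In Section 3, we clustered only sinks with equal incidence vectors. Definition 14 of Tabell et al. (2026a) is more permissive: an input may contain any members of a transit cluster, provided it contains the emitters, that is, the members with children outside the cluster. Their Theorem 17 states that identifiability after such clustering implies identifiability before it. As stated, this can fail when an input is conditioned on a non-emitter.

Take $X\to R\to E\to Y$ with inputs $p(x\mid r,e)$ and $p(e,y)$. The set $\{R,E\}$ is a transit cluster with emitter $E$, and the inputs are compatible with it. After clustering it as $T$, the effect is identified by

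$$
p(y\mid\mathrm{do}(x))\propto\sum_t p(x\mid t)\,p(t,y).
$$

In the original graph, let $X$ be a fair coin, and let each later variable be its parent flipped with probability $1/4$. For the second model, change only the flip probability of $E$, to $3/4$. Both models have the same $p(x\mid r,e)=p(x\mid r)$ and the same $p(e,y)$. However, $P(Y=x\mid\mathrm{do}(x))$ is $9/16$ in the first model and $7/16$ in the second. None of our results relies on that theorem.
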